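# Non-predictable sequences have a priori probability about $n2^{-\alpha}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binary sequence is $(\alpha,\gamma)$-predictable if some prediction strategy of Kolmogorov complexity at most $\alpha$ has a loss on it exceeding its predictive complexity by at most $\gamma$. For perfectly mixable loss functions, V'yugin placed the *a priori* semimeasure of the other sequences of length $n$ between about $2^{-\alpha}/n$ and $2^{-\alpha}n^2/\gamma$. He asked whether a term $\log n$ can be removed from the exponent of the upper bound. We remove it and show that the remaining term $\log n$ is necessary. Up to factors polylogarithmic in $n$, the worst-case order is $2^{-\alpha}n\alpha/(\alpha+\gamma)$, whichever of these loss functions is used. The upper bound covers all lengths up to $n$ at once.

## 1 Introduction

Predictive complexity is the loss of an ideal predictor with unlimited time. We study the probability that a random process produces data on which every simply described algorithm falls short of this ideal.

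Let $D^n_{\alpha,\gamma}$ be the set of sequences of length $n$ that are not $(\alpha,\gamma)$-predictable, and let $M$ be Levin's *a priori* semimeasure. The main result of V'yugin [14, Theorem 2 and Corollary 1] is

$$2^{-\alpha-\log n-2\log\log n-c}\le M(D^n_{\alpha,\gamma})\le 2^{-\alpha+2\log n+2\log\log n-\log\gamma+c}.\tag{1}$$

The upper bound is stated for $1\le\gamma\le n$, and the lower bound for $\alpha$ and $\gamma$ up to a constant fraction of $n$. We prove the upper bound

$$2^{-\alpha+\log n-\log(1+\gamma/\alpha)+4\log\log n+c}$$

and show that in the worst case it is exact to within $O(\log\log n)$ in the exponent.

For the log-loss function the problem belongs to the theory of stochastic objects; see Shen [6], V'yugin [12] and the survey [7]. The closest recent result is due to Vovk [10, Theorem 8], who builds on work of Epstein and Levin, Bauwens, and Gács. He takes probability measures as models and uses the *discrete* universal semimeasure. In that setting the non-stochastic objects have measure between $2^{-\alpha-c}$ and $2^{-\alpha+K(\alpha)+c}$, and the term $K(\alpha)$ is optimal. Passing from the discrete semimeasure to $M$ at length $n$ costs a further factor $2^{K(n)}$. Our bound shows that these two costs need not be paid together, and it applies to general mixable losses. For such losses we know of no earlier improvement of (1).

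Sections 2 and 3 contain the definitions. The lower bounds are stated in Section 4 and the upper bounds in Section 5. The proofs are in Section 6, apart from three lemmas on mixable losses given in the Appendix.

## 2 Predictive complexity

We write $l(x)$ for the length of a finite binary sequence $x$, $\Box$ for the empty sequence, and $x\subseteq x'$ if $x$ is a prefix of $x'$. The symbol $\log$ denotes the binary logarithm. Prefix and plain Kolmogorov complexity are denoted by $K$ and $C$; see [4]. The letter $c$ stands for positive constants that may change from line to line. They may depend on the loss function and on the choice of universal objects.

A prediction $p\in[0,1]$ followed by an outcome $y\in\{0,1\}$ incurs a loss $\lambda(y,p)\in[0,\infty]$. A *strategy* is any function $S$ from finite sequences to $[0,1]$, and

$$\mathrm{Loss}_S(x_1\ldots x_n)=\sum_{i=1}^n\lambda(x_i,S(x_1\ldots x_{i-1})).$$

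A strategy is *computable* if a program computes its values to any requested accuracy. Then $K(S)$ is the least prefix complexity of such a program.

Throughout the paper we fix a rational $\eta>0$, put $\beta=e^{-\eta}$ and $c_\eta=(\ln 2)/\eta$, and assume the following.

- (i) The functions $p\mapsto\beta^{\lambda(y,p)}$ are computable, hence continuous, on $[0,1]$, and $\lambda(0,0)=\lambda(1,1)=0$.
- (ii) The loss function is $\eta$-*mixable*: the set of $(u_0,u_1)\in[0,1]^2$ such that, for some $p$, $u_y\le\beta^{\lambda(y,p)}$ for both $y$, is convex.

Under (ii), Vovk's aggregating algorithm (see [8] or [14, Section A.1]) shows that for any strategies $S_1,\ldots,S_k$ and nonnegative weights $q_i$ with sum 1 there is a strategy $S$ with

$$\beta^{\mathrm{Loss}_S(x)}\ge\sum_{i=1}^k q_i\beta^{\mathrm{Loss}_{S_i}(x)}\quad\text{for all }x.\tag{2}$$

Mixing the predictions 0 and 1 with equal weights gives a prediction $p^*$ with $\lambda(y,p^*)\le c_\eta$ for both $y$.

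A function $F$ is a *superloss process* if $F(\Box)\ge0$ and for every $x$ there is a $p$ with $F(xy)\ge F(x)+\lambda(y,p)$ for $y=0,1$. Among the superloss processes semicomputable from above there is one that is smallest to within an additive constant [11]. It is called the *predictive complexity* $KG$. We use three of its properties.

- (P1) $KG$ is semicomputable from above, and $0\le KG(x)\le KG(x')$ whenever $x\subseteq x'$.
- (P2) Some strategy $S$, not necessarily computable, satisfies $\mathrm{Loss}_S(x)\le KG(x)$ for all $x$.
- (P3) $KG(x)\le c_\eta K(x)+c$.

The first two follow from the definition. The third is [14, Proposition 1(i)].

## 3 A priori semimeasure

A *semimeasure* is a nonnegative function $Q$ with $Q(\Box)\le1$ and $Q(x)\ge Q(x0)+Q(x1)$. The *a priori* semimeasure $M$ is the largest, to within a constant factor, of the semimeasures semicomputable from below. By [15], there is a machine $U$ that reads a sequence $\omega$ of fair random bits and prints a finite or infinite sequence $U(\omega)$ such that

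$$M(x)=\Pr\{x\subseteq U(\omega)\}\quad\text{for all }x\ne\Box.$$

Let $U_t(\omega)$ be the output after $t$ steps, with $U_0(\omega)=\Box$. It depends only on the first $t$ bits of $\omega$. Put $M_t(x)=\Pr\{x\subseteq U_t(\omega)\}$.

For a set $W$ of nonempty sequences define

$$M(W)=\Pr\{U(\omega)\text{ has a prefix in }W\}.$$

This is the sum of $M(x)$ over the elements of $W$ that have no proper prefix in $W$. For sequences of one length it is the sum used in (1). Any probabilistic machine prints a sequence with a prefix in $W$ with probability at most $cM(W)$, where $c$ depends on the machine.

## 4 Non-predictable sequences

Let $\alpha$ be a positive integer and $\gamma\ge0$. Following [14], we call $x$ $(\alpha,\gamma)$-*predictable* if some computable strategy $S$ satisfies

$$K(S)\le\alpha,\qquad \mathrm{Loss}_S(x)-KG(x)\le\gamma.$$

The other sequences of length $n$ form the set $D^n_{\alpha,\gamma}$. We also put

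$$D^{\le n}_{\alpha,\gamma}=D^1_{\alpha,\gamma}\cup\dots\cup D^n_{\alpha,\gamma}.$$

The lower bounds need one more condition, also taken from [14].

- (iii) There is a rational $b>0$ such that $\max\{\lambda(0,p),\lambda(1,p)\}\ge b$ for all $p$.

The log-loss and square-loss functions satisfy (i)–(iii).

**Theorem 1.** *Let the loss function satisfy (i)–(iii).*

*(a) For every rational $\rho\in(0,1)$ there is a constant $c$ with the following property. Let $A\ge\log n$ be a power of two, $\gamma\ge0$, and $A+\gamma\le n/c$. Then for all but at most $\rho A$ integers $\alpha\in[A,2A)$,*

$$\max_{n/4<m\le n}M(D^m_{\alpha,\gamma})\ge 2^{-\alpha+\log n-\log(1+\gamma/\alpha)-4\log\log n-c}.\tag{3}$$

*For the exceptional $\alpha$, the inequality holds with $2\log\alpha$ subtracted from the exponent.*

*(b) For every $d>0$ there are infinitely many $n$ such that, for some $\alpha$,*

$$M(D^n_{\alpha,\,d\log n})\ge 2^{-\alpha+\log n+\log\log n+d}.\tag{4}$$

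For $\gamma\le\alpha$, the bound (3) exceeds the lower bound in (1) by a factor of nearly $n^2$. Unlike that bound, it involves a maximum over lengths. The maximum cannot be omitted: by Theorem 3 below, $M(D^n_{\alpha,\gamma})$ is much smaller when $n$ and $\alpha$ have short descriptions.

## 5 Most sequences are predictable at all lengths up to $n$

The next theorem is our main result.

**Theorem 2.** *For any loss function satisfying (i) and (ii) there is a constant $c$ such that the following hold for all $n\ge4$, $\alpha\ge1$ and $1\le\gamma\le n$.*

*(a) We have*

$$M(D^n_{\alpha,\gamma})\le M(D^{\le n}_{\alpha,\gamma})\le 2^{-\alpha+\log n-\log(1+\gamma/\alpha)+4\log\log n+c}.\tag{5}$$

*(b) If $\gamma\ge c\log n$, then also*

$$M(D^{\le n}_{\alpha,\gamma})\le 2^{-\alpha+\log n+K(\lceil\log n\rceil)+c}.\tag{6}$$

Theorem 2 implies the upper bound in (1) for all values of the parameters: use (5) when $\gamma\le n/\log^2n$, and (6) otherwise. For constant $\gamma$ it gains a factor of order $n/\log^2n$. To make the measure at most $2^{-k}$ with $\gamma=1$, the bound (1) needs $\alpha$ larger than $2\log n+k$. By (5), $\alpha\ge\log n+4\log\log n+k+c$ suffices, and it does so for all prefixes of length at most $n$ together.

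In case (b) the second-order term is determined as well. By (6), the remainder

$$\log n+\log\log n+2\log\log\log n+c$$

is sufficient. By (4), the remainder $\log n+\log\log n+c$ is not.

The open problem in [14, Section 5] is posed in connection with strategies that are given $n$ for free. In that setting the bound stated there is $2^{-\alpha+\log n-\log\gamma+c}$. The following theorem removes $\log n$ from this form of the bound too.

**Theorem 3.** *For any loss function satisfying (i) and (ii) there is a constant $c$ such that the following hold for all $n,\alpha,\gamma\ge1$.*

- *If $K(S)\le\alpha$ is replaced by $C(S|n)\le\alpha$ in the definition of predictability, then $M(D^n_{\alpha,\gamma})\le2^{-\alpha+c}$.*
- *If it is replaced by $K(S|n)\le\alpha$, then $M(D^n_{\alpha,\gamma})\le2^{-\alpha+K(\alpha|n)+c}$.*
- *With the original definition, $M(D^n_{\alpha,\gamma})\le2^{-\alpha+K(n,\alpha)+c}$.*

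The term $K(\alpha|n)$ is bounded when $\alpha$ is a computable function of $n$. In general it cannot be dropped, even for the log-loss function; see the remark in Section 6.1.

This term is the cost of making an $\alpha$-bit string self-delimiting. It is omitted in inequality (12) of [14], so the argument given there yields its upper bounds with an additional $K(\alpha|n)$ in the exponent. Our proofs include this cost, and our comparisons are with the bounds as printed. For the log-loss function alone, [14, inequality (7)] states the bound $2^{-\alpha+\log n+2\log\log n+c}$. When $\gamma\ge c\log n$, inequality (6) sharpens that bound and extends it to all our loss functions. For smaller $\gamma$, inequality (5) extends it with the coefficient 4 in place of 2.

Theorems 1 and 2 together give the order of the measure.

**Corollary 1.** *Under the hypotheses of Theorem 1(a), and with $\gamma\ge1$, all but at most $\rho A$ integers $\alpha\in[A,2A)$ satisfy*

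$$\frac{1}{c\log^4n}\cdot\frac{n\alpha}{\alpha+\gamma}\,2^{-\alpha}\ \le\ \max_{n/4<m\le n}M(D^m_{\alpha,\gamma})\ \le\ M(D^{\le n}_{\alpha,\gamma})\ \le\ c\log^4n\cdot\frac{n\alpha}{\alpha+\gamma}\,2^{-\alpha}.$$

If $\alpha$ is at most polylogarithmic in $n$, the same holds without exceptions, with a larger power of $\log n$ on the left. The best coefficient of $\log\log n$ for constant $\gamma$ remains open.

## 6 Proofs

### 6.1 Proof of Theorem 1

We construct a probabilistic machine that waits for simple strategies to appear and then uses a small part of its probability to defeat them. Machines that diagonalize in this way go back to V'yugin [13]. Defeating all known strategies takes only $O(\alpha+\gamma)$ outcomes, so the same probability can be used about $n/(\alpha+\gamma)$ times. A further factor $\alpha$ is gained by letting each move serve many values of $\alpha$. That idea is due to Gács [3]; see Andreev [1, Section 3.2].

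**Proposition 1.** *Assume (i)–(iii) and fix a rational $\rho\in(0,1)$. There are constants $c$ and $c_1$, where $c_1\ge3$ is an integer, with the following property. Let $\gamma\ge0$ and $z=(A,I,n_0,h,v_1,\ldots,v_J)$. Here $A,n_0,h$ are positive integers, $I\subseteq[A,2A)$ is a set of $s\ge1$ integers, and the $v_k$ are rationals with sum 1. Suppose that*

$$2^A\ge 8/\rho,\qquad n_0\ge h\ge c_1(A+\gamma),\qquad \min_k v_k\ge A2^{-A},\qquad K(z)\le A.$$

*Put $n_k=n_0+kh$. Then for all but at most $\rho s$ values $\alpha\in I$ there is $k\in\{1,\ldots,J\}$ with*

$$M(D^{n_k}_{\alpha,\gamma})\ge 2^{-\alpha-K(z)-c}\,s/v_k.\tag{7}$$

*Proof.* Call $\pi$ a *description* if $l(\pi)<2A$ and the optimal prefix machine halts on $\pi$. Read its output as a program for a strategy $S$. Given $x$, run this program with increasing accuracy until the inequality $\lambda(y,S(x))>b/2$ is verified for some $y$. Denote this $y$ by $\sigma_\pi(x)$. If the program does compute a strategy, the search ends for every $x$, by (i) and (iii).

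Run all these computations in parallel. Say that $\pi$ *appears* when $\sigma_\pi(x)$ has been found for all $x$ with $l(x)<n_J$. Every strategy with $K(S)\le\alpha<2A$ has a description of length at most $\alpha$ that eventually appears.

*Moves.* We keep $R=2^{3A}$ growing sequences, called *rows*. Initially they are the first $R$ sequences of length $n_0$. A *move* extends one row by $h$ bits, as follows. Give weight 1 to each description that has appeared so far. If the row is currently $x$, append a bit $y$ such that the descriptions with $\sigma_\pi(x)=y$ carry at least half of the total weight, and halve their weights. Do this $h$ times. (This is the weighted majority rule [5], used here to cause losses.)

The final total weight is at most $2^{2A}(3/4)^h$, so each weight is halved at least $2h/5-2A$ times. Thus, if a description of $S$ appeared before the move, the resulting sequence $x$ satisfies

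$$\mathrm{Loss}_S(x)\ge\frac b2\left(\frac{2h}5-2A\right).\tag{8}$$

The moves are arranged in $J$ consecutive *rounds*. In round $k$ the rows are extended, one at a time, from length $n_{k-1}$ to length $n_k$. A move of round $k$ is assigned the *duration* $v_k/R$. All the moves together have duration 1.

*Timing.* For $\alpha\in I$ put $\varepsilon_\alpha=\rho s2^{-\alpha}/8$. The hypotheses give

$$1/R\le\varepsilon_\alpha\le v_k\quad\text{for all }k.$$

Call $\alpha$ *active* if the moves made since the latest appearance of a description of length at most $\alpha$ have total duration less than $\varepsilon_\alpha$. If there has been no such appearance, count from the start. The construction alternates two actions:

1. Perform one step of the parallel computation.
2. If more than $\rho s$ elements of $I$ are active, make the next move, provided one is left.

Let $\nu_\alpha$ be the number of descriptions of length at most $\alpha$ that ever appear. The moves made while $\alpha$ is active have total duration at most

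$$(1+\nu_\alpha)(\varepsilon_\alpha+1/R)\le2(1+\nu_\alpha)\varepsilon_\alpha.$$

Kraft's inequality gives $\sum_\alpha\nu_\alpha2^{-\alpha}\le2\sum_\pi2^{-l(\pi)}\le2$. Hence the total duration $\theta$ of all moves made satisfies

$$\rho s\,\theta\le\sum_{\alpha\in I}2(1+\nu_\alpha)\varepsilon_\alpha\le\frac34\rho s.$$

So $\theta\le3/4$, and the moves never run out. From some time on, no description appears and no move is made. At most $\rho s$ elements of $I$ are active after that time.

*The measure of non-predictable rows.* Fix an $\alpha\in I$ that is finally inactive. Call a move *late* if it is made after all appearances of descriptions of length at most $\alpha$. The late moves have total duration at least $\varepsilon_\alpha$. They either lie in at most two rounds or include a whole round. In both cases there is a round $k$ whose late moves have total duration at least $\varepsilon_\alpha/2$. They extend at least a fraction $\varepsilon_\alpha/(2v_k)$ of the rows.

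A sequence $x$ produced by such a move can be computed from $z$, $k$ and the number of its row. Since $J\le2^A$, we have $K(x)\le5A+c$. By (P3), $KG(x)\le5c_\eta A+c$. These constants do not depend on $c_1$, because $h$ is part of $z$. On the other hand, (8) holds for every $S$ with $K(S)\le\alpha$. If $c_1$ is large enough, it follows that $x\in D^{n_k}_{\alpha,\gamma}$.

Let $Q_z(x)$ be the fraction of rows that eventually have the prefix $x$. This semimeasure is semicomputable from below, uniformly in $z$; running the construction does not require knowing $\gamma$ or checking $K(z)\le A$. Comparing $M$ with $\sum_z2^{-K(z)}Q_z$ gives $M\ge2^{-K(z)-c}Q_z$. Therefore

$$M(D^{n_k}_{\alpha,\gamma})\ge2^{-K(z)-c}\,\frac{\varepsilon_\alpha}{2v_k},$$

which is (7). $\square$

*Proof of Theorem 1(a).* Let $N$ be the largest power of two with $2N\le n$. Let $h$ be the least power of two with $h\ge c_1(A+\gamma)$. If the constant in the theorem is large, then $h\le N$ and $n$ is large. Take

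$$n_0=N,\qquad J=N/h,\qquad v_k=1/J,\qquad I=\{A,\ldots,2A-1\}.$$

Then $n/4<n_k\le n$ and $v_k\ge A/n\ge A2^{-A}$. The tuple $z$ is determined by $\log N$ and by two integers $\log h,\log A\le\log N$. So $K(z)\le4\log\log n+c\le A$. Finally,

$$\frac s{v_k}=\frac{AN}h\ge\frac{n}{16c_1(1+\gamma/\alpha)},$$

and (7) gives (3).

For an arbitrary $\alpha\in[A,2A)$ take $I=\{\alpha\}$ instead. Now $\rho s<1$, so there is no exception. The factor $s$ falls from $A$ to 1. The bound on $K(z)$ grows by $\log A+c$ and is still at most $A$ for large $n$. The total loss in the exponent is at most $2\log\alpha+c$. $\square$

*Proof of Theorem 1(b).* Take $\rho=1/2$. For a large integer $i$ put

$$A=\gamma=2^{2^i},\qquad I=\{A,\ldots,2A-1\},\qquad n_0=h=2c_1A,\qquad J=2^{\sqrt A}.$$

Thus $n_k=(k+1)h$. Let

$$v_k=\frac1{V(k+1)\lceil\log n_k\rceil},\qquad V=\sum_{k=1}^J\frac1{(k+1)\lceil\log n_k\rceil}.$$

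For $k\ge h$ we have $\lceil\log n_k\rceil\le3\log(k+1)$. Hence, for large $i$,

$$A\ \ge\ V\ \ge\ \frac{\ln2}3\bigl(\ln\ln J-\ln\ln(h+1)\bigr)\ \ge\ 2^i/c.$$

It follows that $v_k\ge A2^{-A}$ for large $i$. Also $K(z)\le2\log i+c\le A$. Proposition 1 gives $\alpha$ and $n=n_k$ with

$$M(D^n_{\alpha,A})\ge2^{-\alpha}\,n\log n\cdot\frac{2^i}{c\,i^2}.$$

For large $i$ the last factor exceeds $2^d$, and $d\log n\le d(\sqrt A+\log h+1)\le A$. This proves (4). Since $n\ge A$, we obtain infinitely many $n$. $\square$

*Remark.* When $J=1$, the proof of Proposition 1 also applies to predictability defined by $K(S|n)\le\alpha$: give the prefix machine the condition $n=n_1$. Let $n$ be a large power of two, $n_0=h=n/2$, $\gamma=1$ and $\rho=1/2$. Let $A$ be the largest power of two not exceeding $n/(4c_1)$, and let $I=\{A,\ldots,2A-1\}$. Then (7) gives the lower bound $2^{-\alpha+\log\alpha-2\log\log n-c}$ for at least half of the $\alpha\in I$. So under (iii) the term $K(\alpha|n)$ in Theorem 3 cannot be replaced by a constant.

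### 6.2 Proof of Theorem 2

The proof has two parts. First, we split the enumeration of $M$ into portions and compute a strategy suited to each portion. For the log-loss function such a splitting was used by Bauwens; see [7, Section 2.4]. A decrease in the approximation to $KG(x)$ matters only after the approximation has passed below the loss of such a strategy. Mixability makes these decreases rare.

Second, we treat all lengths and all complexity levels together. To each $\omega$ we assign a counter that bounds the complexity needed to predict the prefixes of $U(\omega)$. A change affecting one prefix raises the counter only slightly, since a few outcomes can be written into an old strategy. New strategies are paid for by decreases of the counter.

Let $X$ be a finite set of sequences. Call a function $f:X\to\mathbb Q$ *attainable* if some strategy satisfies $\mathrm{Loss}_S\le f$ on $X$. The following lemmas are proved in the Appendix.

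**Lemma 1.** *Given $X$ and an attainable $f$, one can effectively find a computable strategy $S$ with $\mathrm{Loss}_S\le f+1/2$ on $X$.*

**Lemma 2.** *Given $X$ and a nonnegative rational function $\mu$ on $X$, one can effectively find an attainable $f$ with*

$$\sum_{x\in X}\mu(x)\,\beta^{KG(x)-f(x)}\le2\sum_{x\in X}\mu(x).$$

**Lemma 3.** *Given $N$ and a computable strategy $S$, one can effectively find a computable strategy $S'$ such that, whenever $l(xw)\le N$,*

$$\mathrm{Loss}_{S'}(xw)\le\mathrm{Loss}_S(x)+c_\eta\bigl(l(w)+\log(N+1)\bigr)+1.$$

The main construction deals with lengths that are multiples of a number $h$.

**Proposition 2.** *There are positive integer constants $c_2,c_3$ with the following property. Let $z=(h,r,g,a_0,s)$ consist of integers $h,r,g,s\ge1$ and $a_0\ge0$. Put*

$$I=\{a_0,\ldots,a_0+s-1\},\qquad L=h+\lceil\log r\rceil+1,$$

$$T=c_2\,r\min\{L,s\}\left(1+\frac{\lceil\log s\rceil}g\right).$$

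*Let $X$ be the set of sequences of lengths $h,2h,\ldots,rh$. For $a\in I$, let $W_a$ be the set of $x\in X$ for which no strategy satisfies*

$$K(S|z)\le a+c_3,\qquad\mathrm{Loss}_S(x)\le KG(x)+g.$$

*Then $M(W_a)\le T2^{-a}$ for every $a\in I$.*

*Proof.* Take computable nonincreasing rational approximations to $KG$ on $X$ and round them up to multiples of $g/2$. This gives functions $H_0\ge H_1\ge\dots\ge KG$. From some $t$ on they equal a function $H\le KG+g/2$. Each $H_t$ is attainable, by (P2).

*The construction.* We keep an integer counter $P(\omega)$, initially equal to $a_0$. We also *attach* attainable functions to pairs $(\omega,x)$. Stage $t=1,2,\ldots$ has two steps.

1. Consider all $\omega$ and all $x\in X$ with $x\subseteq U_t(\omega)$. An *event* occurs at $(\omega,x)$ in either of the following cases.

   - *Arrival:* $x\not\subseteq U_{t-1}(\omega)$.
   - *Drop:* $H_t(x)<H_{t-1}(x)$, and $H_t(x)<f(x)$ for some $f$ already attached to $(\omega,x)$.

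   For each event, replace $P(\omega)$ by $\min\{P(\omega)+L,\ a_0+s\}$.

2. If $\Pr\{P>a\}>T2^{-a}$ for some $a\in I$, take the least such $a$ and make an *update of level $a$*, as follows. Let $t'$ be the stage of the previous update of level $a$, or 0 if there was none. Apply Lemma 2 to $\mu=M_t-M_{t'}$. Attach the resulting function to all pairs $(\omega,x)$ whose arrival occurred at a stage in $(t',t]$. Then replace $P(\omega)$ by $\min\{P(\omega),a\}$ for all $\omega$.

Everything done for $\omega$ up to stage $t$ depends only on its first $t$ bits. All comparisons are between rational numbers. So the construction is effective given $z$. At all times $a_0\le P\le a_0+s$.

*The number of events.* Let $x^k$ denote the prefix of $U(\omega)$ of length $kh$, if it exists. For $1\le k\le r$ put

$$Z_k(\omega)=\sum_f\beta^{KG(x^k)-f(x^k)},$$

where $f$ ranges over the functions ever attached to $(\omega,x^k)$. There is at most one for each level. If $x^k$ does not exist, put $Z_k=0$.

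The function produced by an update is attached to $(\omega,x)$ with probability $M_t(x)-M_{t'}(x)$. For a fixed level these differences add up to at most $M(x)$, and $\sum_{x\in X}M(x)\le r$. Lemma 2 therefore gives

$$\mathbf E\sum_{k=1}^rZ_k\le2sr.\tag{9}$$

Every $f$ attached to $(\omega,x^k)$ satisfies

$$f(x^k)\le KG(x^k)+\eta^{-1}\ln(1+Z_k).$$

At the drops for this pair, the values $H_t(x^k)$ are distinct multiples of $g/2$ lying between $KG(x^k)$ and this bound. So there are at most $1+\frac2{\eta g}\ln(1+Z_k)$ drops. There is at most one arrival. By (9) and the concavity of the logarithm, the expected number of all events is at most

$$r\left(2+\frac2{\eta g}\ln(1+2s)\right).$$

This estimate does not depend on $T$. Each event raises $P$ by at most $\min\{L,s\}$. We can therefore choose $c_2$, depending only on $\eta$, so that the expected sum of all increases of $P$ is at most $T$.

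*The number of updates.* An update of level $a$ lowers $\mathbf EP$ by more than $T2^{-a}$. The counter never falls below its initial value. Hence, writing $a(u)$ for the level of an update $u$,

$$\sum_u2^{-a(u)}\le1.\tag{10}$$

The updates can be enumerated given $z$. By (10) and the Kraft–Chaitin theorem (equivalently, the coding theorem [4]),

$$K(t|z)\le a+c\quad\text{if an update of level }a\text{ is made at stage }t.\tag{11}$$

The levels are bounded, so (10) also shows that there are finitely many updates. After the last one $P$ does not decrease, and the condition in step 2 always fails. Thus the final value $P_\infty$ of the counter satisfies

$$\Pr\{P_\infty>a\}\le T2^{-a}\quad\text{for all }a\in I.$$

It remains to show that if $P_\infty(\omega)\le a$, where $a\in I$, then $U(\omega)$ has no prefix in $W_a$.

*The strategies.* Fix such an $\omega$. Let $t$ be the last stage at which an update strictly lowered $P(\omega)$, and let $a'$ be the level of that update. If there is no such stage, put $t=0$ and $a'=a_0$. After stage $t$ the counter does not decrease, and so it never reaches $a_0+s$. If $e$ is the number of events for $\omega$ after stage $t$, then

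$$a'+Le=P_\infty(\omega)\le a.\tag{12}$$

Consider a prefix $x^k\in X$ of $U(\omega)$. Let $j\le k$ be the largest positive index such that no event occurs at $(\omega,x^j)$ after stage $t$. If there is none, put $j=0$ and $x^0=\Box$. Each of $x^{j+1},\ldots,x^k$ has an event after stage $t$, so $k-j\le e$.

We claim that some strategy $S_0$ satisfies

$$K(S_0|z)\le a'+c,\qquad\mathrm{Loss}_{S_0}(x^j)\le KG(x^j)+g.\tag{13}$$

For $j=0$ a constant strategy will do. Let $j\ge1$. Then $x^j$ arrived no later than stage $t$. Thus $t\ge1$, and by the end of stage $t$ some update of level $a'$ has attached a function $f$ to $(\omega,x^j)$. There are two possibilities.

- The approximation to $KG(x^j)$ does not change after stage $t$. Then $H_t(x^j)=H(x^j)$.
- Its last decrease comes after stage $t$. That decrease is not a drop, so $f(x^j)\le H(x^j)$.

So one of the attainable functions $H_t$ and $f$ is at most $KG(x^j)+g/2$ at $x^j$. Each of them can be computed from $z$ and the stage of an update of level $a'$. Since $g\ge1$, inequality (11) and Lemma 1 give (13).

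Let $S$ agree with $S_0$, except that in trials $jh+1,\ldots,kh$ its predictions are the corresponding bits of $x^k$. By (i), it loses nothing on $x^k$ in those trials. By (13) and (P1),

$$\mathrm{Loss}_S(x^k)=\mathrm{Loss}_{S_0}(x^j)\le KG(x^k)+g.$$

To describe $S$ given $z$, write a description of $S_0$ and then the number $k-j$ in unary, using $k-j+1$ bits. If $k>j$, add $\lceil\log r\rceil$ bits for $j$ and the $(k-j)h$ predicted bits. The added part is self-delimiting and has length at most $L(k-j)+1$. By (12),

$$K(S|z)\le a'+Le+c\le a+c_3$$

for a suitable $c_3$. So $x^k\notin W_a$. $\square$

*Proof of Theorem 2.* Put $N=2^{\lceil\log n\rceil}$ and $c_4=2+3c_\eta$. We use two kinds of parameters.

- **(A)** $z=(1,N,1,0,4N)$, with any $\gamma\ge1$. Here $T\le cN\log^2N$.
- **(B)** $z=(h,N/h,h,0,s)$, where $h$ and $s$ are powers of two, $\log N\le h\le N$, $\gamma\ge c_4h$, and either $s=4N$ or $\alpha<s\le4N$. Here $L\le3h$ and $\log s\le2h$, so $T\le cN\min\{1,s/h\}$.

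We first show that in both cases

$$M(D^{\le n}_{\alpha,\gamma})\le T\,2^{-\alpha+K(z)+c_5}\tag{14}$$

for a sufficiently large integer constant $c_5$. Put $a=\alpha-K(z)-c_5$. If $a<0$, then (14) is trivial. If $a\ge s$, then $s=4N$ and $\alpha\ge4N+c_5$. In that case every sequence of length at most $n$ is predicted without loss by a strategy of complexity at most $\alpha$, so $D^{\le n}_{\alpha,\gamma}$ is empty.

Let $0\le a<s$, and suppose that $U(\omega)$ has no prefix in $W_a$. In case (A), all its prefixes of length at most $n$ are $(\alpha,1)$-predictable, because $K(S)\le K(z)+K(S|z)+c$.

In case (B), write such a prefix as $xw$, where $h$ divides $l(x)$ and $l(w)<h$. Some strategy $S$ has $K(S|z)\le a+c$ and $\mathrm{Loss}_S(x)\le KG(x)+h$; if $x=\Box$, take a constant strategy. Lemma 3 turns it into a strategy $S'$ with $K(S')\le K(z)+a+c\le\alpha$ and

$$\mathrm{Loss}_{S'}(xw)\le KG(x)+h+3c_\eta h+1\le KG(xw)+\gamma.$$

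Thus in both cases $M(D^{\le n}_{\alpha,\gamma})\le M(W_a)$, and Proposition 2 gives (14).

To prove (b), suppose $\gamma\ge4c_4\log n$. Use (B) with $s=4N$ and with $h$ the least power of two that is at least $\log N$. Then $h\le4\log n$, $T\le cn$ and $K(z)\le K(\lceil\log n\rceil)+c$. So (14) gives (6).

To prove (a), first use (A). Since $K(z)\le2\log\log n+c$, we obtain

$$M(D^{\le n}_{\alpha,\gamma})\le2^{-\alpha+\log n+4\log\log n+c}.$$

This gives (5) whenever $\gamma/\alpha\le4c_4$. If $\gamma<4c_4\log n$ and $\gamma/\alpha>4c_4$, then $\alpha<\log n$. In that case the right-hand side of (5) exceeds 1 for large $c$.

There remains the case $\gamma\ge4c_4\log n$ and $\gamma>4c_4\alpha$. Let $h$ be the largest power of two not exceeding $\gamma/c_4$, and let $s$ be the least power of two greater than $\alpha$. Then $\log N\le2\log n\le h\le N$ and $s\le2\alpha\le2N$. So (B) applies, and $T\le cn\alpha/\gamma$. The tuple $z$ is determined by $\log N$ and two integers $\log h,\log s\le\log N+1$, so $K(z)\le4\log\log n+c$. Since $\alpha/\gamma\le2/(1+\gamma/\alpha)$, inequality (14) gives (5). $\square$

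### 6.3 Proof of Theorem 3

For $a\ge0$ apply Proposition 2 with $z=(n,1,1,a,1)$, so that $T=c_2$. Outside a set of *a priori* semimeasure at most $c_22^{-a}$, each $x$ of length $n$ has a strategy $S$ with

$$\mathrm{Loss}_S(x)\le KG(x)+1,\qquad K(S|n,a)\le a+c_6,$$

where $c_6$ is an integer constant. We now choose $a$ for each assertion. If the chosen value is negative, the assertion is trivial.

For the first assertion, pad the self-delimiting description of $S$ to length exactly $a+c_6$. Its length then determines $a$, so $C(S|n)\le a+c$. Take $a=\alpha-\lceil c\rceil$.

For the second, take $a=\alpha-K(\alpha|n)-d$ with an integer constant $d$. Given $n$, a shortest description of $\alpha$ determines both $\alpha$ and $K(\alpha|n)$. Hence $K(a|n)\le K(\alpha|n)+2\log d+c$, where $c$ does not depend on $d$. For large $d$,

$$K(S|n)\le K(a|n)+a+c\le\alpha-d+2\log d+c\le\alpha.$$

For the third, take $a=\alpha-K(n,\alpha)-d$. In the same way $K(n,a)\le K(n,\alpha)+2\log d+c$, and so $K(S)\le K(n,a)+a+c\le\alpha$ for large $d$. $\square$

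## A Appendix

Call a strategy a *table* if its values are rational and all but finitely many are zero. Tables can be enumerated effectively. For a finite set $X$, the vector $(\beta^{\mathrm{Loss}_S(x)})_{x\in X}$ depends on finitely many values of $S$. By (i), it is a computable continuous function on a finite-dimensional cube.

### A.1 Proof of Lemma 1

Since $f$ is attainable, continuity gives a table $S$ with $\beta^{\mathrm{Loss}_S(x)}>\beta^{f(x)+1/2}$ for all $x\in X$. A strict inequality between computable numbers can be verified in finite time when it holds. So a parallel search through all tables finds such an $S$. $\square$

### A.2 Proof of Lemma 2

Inequality (15) below is the optimality condition familiar from log-optimal portfolios [2]. A related comparison between mixable losses and the log-loss function is made by Vovk [9, Theorem 1].

Let $\mathcal U$ be the set of vectors $u\in[0,1]^X$ such that $u\le\beta^{\mathrm{Loss}_S}$ on $X$ for some strategy $S$. This set is compact by continuity and convex by (2). The constant prediction $p^*$ shows that it contains the positive vector $u^+(x)=2^{-l(x)}$.

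Put $|\mu|=\sum_x\mu(x)$. If $|\mu|=0$, take any rational $f$ with $f(x)\ge c_\eta l(x)$. Otherwise, let all sums below range over the support of $\mu$, and let $u^*$ maximize $\sum\mu(x)\ln u(x)$ over $\mathcal U$. The maximum is finite, so $u^*$ is positive on the support. For $u\in\mathcal U$, the derivative at $u^*$ in the direction $u-u^*$ is nonpositive. This means that

$$\sum\mu(x)\frac{u(x)}{u^*(x)}\le|\mu|.\tag{15}$$

The vector $\bar u=\frac23u^*+\frac13u^+$ is positive and belongs to $\mathcal U$. Choose a rational $f$ with $\frac34\bar u<\beta^f<\bar u$ on $X$. By continuity and (15), it has two properties:

- some table $S$ satisfies $\mathrm{Loss}_S<f$ on $X$;
- $\max_S\sum\mu(x)\beta^{\mathrm{Loss}_S(x)-f(x)}<2|\mu|$, where $S$ ranges over all strategies.

The maximum of a computable function on a cube is computable. Hence both properties can be verified in finite time when they hold, and a parallel search finds some $f$ having both. By the first property this $f$ is attainable. The second property, applied to the strategy in (P2), gives the required inequality. $\square$

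### A.3 Proof of Lemma 3

For $k=0,\ldots,N$, let $S_k$ follow $S$ in the first $k$ trials and predict $p^*$ afterwards. Apply (2) to these strategies with equal weights. On every $v$ with $l(v)\le N$, the resulting strategy has loss at most

$$\varphi(v)=c_\eta\log(N+1)+\min_{xw=v}\bigl(\mathrm{Loss}_S(x)+c_\eta l(w)\bigr).$$

The number $\beta^{\varphi(v)}$ is computable from $v$, $N$ and a program for $S$. It is positive, as the choice $x=\Box$ shows. We can therefore compute a rational function $f$ with $\varphi\le f\le\varphi+1/2$ on these sequences. This function is attainable, and Lemma 1 gives $S'$. $\square$
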